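\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\med}{\operatorname{med}}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\mb}{\mathsf{b}}
\newcommand{\mw}{\mathsf{w}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}}
\begin{document}

\title{On the Capacity Region of Undirected Networks with Three Terminals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the capacity region of every undirected network of noiseless links with three terminals. The topology and the number of relays are arbitrary, and each terminal has three independent messages: a private one for each other terminal and a common one for both. The region equals the cut-set bound, optimized over the division of every link between its two directions. It is attained by routing the private messages and linearly coding the common ones. Consequently it is described by a small linear program, and fractional routing can carry all of the private traffic together with 75\% of the common traffic. For any number of terminals, we then find all families of multicast groups for which this cut-set bound is exact in every undirected network, when every member of a group may be a source. Besides Papernov's unicast patterns, they are the families on three terminals, a single group, and a group together with one subgroup that omits a single member.
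\end{abstract}

\section{Introduction}

For a single multicast session, the throughput available through coding is known. In a directed network it equals the smallest cut between the source and a sink \cite{ACLY}. In an undirected network it is obtained by optimizing this cut over the orientations of the links \cite{LiLi,LLL}, and it is at most twice the fractional routing throughput \cite{LiLi}. The largest ratio between the two is the integrality gap of the bidirected cut relaxation \cite{AC}, now known to lie between $6/5$ \cite{Vicari} and $1.898$ \cite{PT}. Al-Bashabsheh and Yongacoglu \cite{AY} singled out three terminals, the fewest for which coding can help, and bounded the ratio there by $4/3$.

These results do not tell us what three users can achieve when they all have messages for one another. With several sessions, a code may mix messages meant for different sinks, and the capacity itself is unknown in general. The gain over routing can grow with the number of multicast sessions \cite{BH}, and the effect of mixing just one unicast with one multicast is the subject of \cite{OneOne}. Two parts of the three terminal problem are classical. If all messages are private, routing meets the cut bound \cite{Papernov}, \cite[Ch.~72]{Schrijver}. If all messages start at one terminal, then cuts determine the capacity and the private messages can be routed. This was shown, even for directed networks, by Erez and Feder \cite{EF}, Ngai and Yeung \cite{NY}, and Ramamoorthy and Wesel \cite{RW}. Together with the path reversal of \cite{LiLi}, their theorem covers the cases in which some pair of terminals has no private traffic.

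In this work we solve the problem with all nine messages. We show that the cut-set bound is the capacity region and that coding across sessions is never needed. The links being undirected is essential, since an orientation that satisfies every cut inequality may support no code (see the remark following Corollary 1). Our proof therefore works with edge lengths. It maps the network, without stretching any edge, to a triangle with a segment attached to each corner. The map preserves the three distances between the terminals and the cost of a coded multicast at the same time.

We then ask which other kinds of traffic have such a max-flow min-cut theorem. Papernov \cite{Papernov} answered this question for multicommodity flow. We answer it for network coding with arbitrary multicast groups, each member of a group being allowed to send.

Section II fixes the model. Section III proves the two theorems and gives the examples on which the second one rests. One code construction is deferred to the Appendix.

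\section{Definitions}

A \textit{network} is a finite connected undirected graph $G=(V,E)$ with capacities $c(e)\ge 0$, in bits per time unit. Parallel edges are merged. A \textit{group} is a set $S\subseteq V$ with $|S|\ge2$. A \textit{session} $(s,S)$, where $s\in S$, has a message that originates at $s$ and is wanted by the other members of $S$. A \textit{traffic pattern} $\mathcal H$ is a nonempty family of groups, and its sessions are all the pairs $(s,S)$ with $s\in S\in\mathcal H$. The union $A$ of the groups is the set of \textit{terminals}. A rate vector $r$ assigns a rate $r_{s,S}\ge0$ to each session, and we write $r_S=\sum_{s\in S}r_{s,S}$.

Messages are independent uniform bit strings. A \textit{code} over $n$ time units is a sequence of one bit transmissions whose edges, directions and order are fixed in advance. Edge $e$ is used at most $nc(e)$ times, counting both directions. Each bit is an arbitrary function of the sender's own messages and of the bits it has already received. Each sink decodes from the same data at the end. The \textit{capacity region} $\mathcal C$ consists of the vectors $r$ for which there is a sequence of codes with $n\to\infty$, message lengths $nr_{s,S}+o(n)$, and error probability tending to zero. \textit{Fractional routing} serves each session by a weighted collection of trees containing its group, with total weight at most $c(e)$ on every edge $e$.

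An \textit{orientation} $x$ assigns to every edge $uv$ numbers $x(u,v),x(v,u)\ge0$ with sum at most $c(uv)$. For $X\subseteq V$ put
\[
\rho_x(X)=\!\!\sum_{u\notin X,\,v\in X}\!\!x(u,v),\qquad
\mu(X)=\!\!\sum_{s\notin X,\;S\cap X\ne\emptyset}\!\!r_{s,S}.
\]
These are the capacity and the demand entering $X$. The \textit{cut-set region} $\mathcal O$ is the set of $r$ for which some orientation satisfies
\begin{equation}
\rho_x(X)\ge\mu(X)\quad\text{for all }X\subseteq V. \label{eq:cut}
\end{equation}
A pattern is \textit{tight} if $\mathcal C=\mathcal O$ in every network that contains its terminals.

We omit the subscript $x$, and the braces around a single node, when no confusion can arise. We write $y^+=\max(y,0)$, $\med$ for the median of three numbers, and $[P]$ for the indicator of a statement $P$.

\section{Capacity Regions of Undirected Networks}

We begin with the standard cut-set bound (see \cite{KS2}), including its case of equality. Let $r\in\mathcal C$ and take a sequence of codes for it. Let $Y_{uv}$ be the string of all bits sent from $u$ to $v$. Along a subsequence, the lengths of these strings divided by $n$ converge to an orientation $x$, which we call the \textit{orientation of the codes}. For $X\subseteq V$, let $Y_X$ collect the strings entering $X$. Let $U_X$ collect the messages originating in $X$, and $W_X$ those originating outside $X$ and wanted in $X$. We write $Y\preceq W$ if $H(Y|W)=o(n)$. This relation is transitive.

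\head{Lemma 1}: \textit{The pair $(U_X,Y_X)$ determines every bit sent or received by a node of $X$, and $W_X\preceq(U_X,Y_X)$. The orientation of the codes satisfies (\ref{eq:cut}), so $\mathcal C\subseteq\mathcal O$. If $\rho(X)=\mu(X)$, then $Y_X\preceq(U_X,W_X)$.}

\head{Proof}: The first sentence follows by induction on the transmissions and by Fano's inequality. As the messages are independent, it gives $I(Y_X;W_X|U_X)=n\mu(X)+o(n)$. Hence
\[
0\le H(Y_X|U_X,W_X)\le n\rho(X)-n\mu(X)+o(n).\quad\blacksquare
\]

The next lemma is the path reversal argument of Li and Li \cite{LiLi}, applied to one session at a time.

\head{Lemma 2}: \textit{Whether $r$ belongs to $\mathcal O$ depends only on the totals $r_S$.}

\head{Proof}: Let $x$ satisfy (\ref{eq:cut}), and transfer an amount $\eta\le r_{s,S}$ of rate from $(s,S)$ to $(s',S)$. The session $(s,S)$ contributes $r_{s,S}([S\cap X\neq\emptyset]-[s\in X])$ to $\mu(X)$. Thus $\mu(X)$ changes by $\eta([s\in X]-[s'\in X])$. By (\ref{eq:cut}), $x$ contains a flow of value $\eta$ from $s$ to $s'$. Reversing this flow changes $\rho(X)$ by the same amount. $\blacksquare$

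\subsection{Networks with Three Terminals}

Let $A=\{t_1,t_2,t_3\}$ and let $\mathcal H$ contain all four groups. There are three multicast sessions, of total rate $M=r_A$, and six unicast sessions. Let $R_{ij}=r_{\{t_i,t_j\}}$. Throughout this subsection $i,j,k$ denote distinct indices.

\head{Theorem 1}: \textit{For every undirected network with three terminals and every rate vector $r$, the following are equivalent.}
\begin{enumerate}
\item[(a)] \textit{$r\in\mathcal C$.}
\item[(b)] \textit{$r\in\mathcal O$.}
\item[(c)] \textit{There are capacity vectors with $c_0+c_{12}+c_{13}+c_{23}\le c$ such that each $c_{ij}$ supports a flow of value $R_{ij}$ between $t_i$ and $t_j$, and some orientation of $c_0$ has maximum flow at least $M$ from $t_1$ to each of $t_2$ and $t_3$.}
\end{enumerate}
\textit{Rates arbitrarily close to any such $r$ are achieved without error by routing the unicast messages and linearly coding the multicast messages.}

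\head{Proof}: We use the multicast theorem in the following form.

\head{Theorem 2} (Ahlswede et al.\ \cite{ACLY}, Koetter and M\'edard \cite{KM}): \textit{Let independent messages originate at arbitrary nodes, let $K\subseteq V$, and let $x$ be an orientation. Suppose that for every $X$ meeting $K$, the messages originating outside $X$ have total rate at most $\rho_x(X)$. Then error-free linear codes deliver all messages to all nodes of $K$, at rates arbitrarily close to the given ones.}
\smallskip

Lemma 1 shows that (a) implies (b). Suppose (c) holds. By Lemma 2, $c_0$ has an orientation satisfying (\ref{eq:cut}) for the three multicast sessions, and Theorem 2 delivers their messages. Each path of the flow in $c_{ij}$ can be used in either direction, so these flows deliver the unicast messages. This proves (a) and the last sentence of the theorem.

It remains to derive (c) from (b). Let $P_0$ be the set of vectors $c_0$ allowed in (c) when $M=1$, and let $P_{ij}$ be the set of vectors $c_{ij}$ allowed when $R_{ij}=1$. Condition (c) says that $c$ lies in the polyhedron
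\[
MP_0+\sum_{i<j}R_{ij}P_{ij}+\mathbb R_+^E .
\]
Given lengths $\ell\in\mathbb R_+^E$, let $D_{ij}$ be the distance between $t_i$ and $t_j$, and let $\beta=\min\{\ell\cdot c_0:c_0\in P_0\}$. By the separating hyperplane theorem, it suffices to prove
\begin{equation}
\ell\cdot c\ \ge\ M\beta+\sum_{i<j}R_{ij}D_{ij} \label{eq:goal}
\end{equation}
for every such $\ell$. The right side is nondecreasing in $\ell$ and the left side is continuous, so we may assume $\ell>0$. Regard every edge $e$ as a segment of length $\ell(e)$, and call the resulting metric space $\Gamma$. Let $d_i$ be the distance from $t_i$ in $\Gamma$.

\smallskip
\textit{Step 1: Potentials for the multicast.} The number $\beta$ is the least cost of arc capacities that contain a unit flow from $t_1$ to each of $t_2,t_3$. By linear programming duality, it is the maximum of
\[
z_2(t_2)-z_2(t_1)+z_3(t_3)-z_3(t_1)
\]
over the functions $z_2,z_3$ on $V$ that satisfy
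\[
(z_2(v)-z_2(u))^++(z_3(v)-z_3(u))^+\le\ell(uv)
\]
for both directions of every edge. Put $z_1=-z_2-z_3$ and extend the functions linearly along the edges. The constraints then say exactly that $z_1,z_2,z_3$ are $1$-Lipschitz on $\Gamma$. Therefore
\begin{equation}
\beta=\max\ \big(z_1(t_1)+z_2(t_2)+z_3(t_3)\big), \label{eq:dual}
\end{equation}
over triples of $1$-Lipschitz functions with sum zero. This is a form of the simplex embedding dual of \cite{CDV}.

The triple $\frac12(d_3-d_1,\,d_1-d_2,\,d_2-d_3)$ is feasible in (\ref{eq:dual}), so $2\beta\ge D_{12}+D_{13}+D_{23}$. Shortest paths from $t_i$ to $t_j$ and $t_k$ contain a tree through all terminals, so $\beta\le D_{ij}+D_{ik}$. Hence the numbers
\[
\sigma=2\beta-D_{12}-D_{13}-D_{23},\qquad a_i=D_{ij}+D_{ik}-\beta
\]
are nonnegative. Substitution gives
\begin{equation}
\sigma+a_i+a_j=D_{ij},\qquad 2\sigma+a_1+a_2+a_3=\beta. \label{eq:sizes}
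\end{equation}
Fix an optimal triple in (\ref{eq:dual}) and let $w_i=z_i-z_i(t_i)+\sigma+a_i$. These functions are $1$-Lipschitz, and everywhere on $\Gamma$
\begin{equation}
w_1+w_2+w_3=\sigma,\qquad w_i\ge\sigma+a_i-d_i. \label{eq:w}
\end{equation}

\textit{Step 2: A map to a triangle.} Let
\[
\Delta=\{p\in\mathbb R_+^3:\ p_1+p_2+p_3=\sigma\},
\]
with corners $\sigma e_1,\sigma e_2,\sigma e_3$. For $i<j$ let
\[
h_{ij}=\med(0,\ \sigma+a_i-d_i,\ \sigma).
\]
We define $p:\Gamma\to\Delta$ on seven closed regions that cover $\Gamma$.
\begin{itemize}
\item On $Z_0=\{w_1,w_2,w_3\ge0\}$, let $p=(w_1,w_2,w_3)$.
\item On $Z_i=\{w_j\le0,\ w_k\le0\}$, let $p=\sigma e_i$.
\item On $Z_{ij}=\{w_i\ge0,\ w_j\ge0,\ w_k\le0\}$, $i<j$, let
\[
p_i=\med(\sigma-w_j,\,h_{ij},\,w_i),\quad p_j=\sigma-p_i,\quad p_k=0.
\]
\end{itemize}
On $Z_{ij}$ we have $\sigma-w_j=w_i+w_k\le w_i$, so $p_i$ is the point of the interval $[\sigma-w_j,w_i]$ nearest to $h_{ij}$. This interval meets $[0,\sigma]$, which contains $h_{ij}$. Hence $0\le p_i\le\sigma$. It follows that each of the seven formulas gives a point satisfying
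\begin{equation}
p\in\Delta,\qquad p_m\le w_m^+\quad(m=1,2,3). \label{eq:unique}
\end{equation}
On $Z_0$ and on each $Z_i$, (\ref{eq:unique}) has only one solution. Any two of $Z_{12},Z_{13},Z_{23}$ intersect within some $Z_i$. Thus the formulas agree wherever their regions overlap.

We claim that
\begin{equation}
d_i\le a_i\quad\text{implies}\quad d_j\ge\sigma+a_j\ \text{ and }\ p=\sigma e_i. \label{eq:ball}
\end{equation}
The first conclusion follows from $d_i+d_j\ge D_{ij}$ and (\ref{eq:sizes}). The second is trivial if $\sigma=0$. Otherwise (\ref{eq:w}) gives $w_i\ge\sigma>0$, which leaves the following cases. On $Z_0$ and $Z_i$ the claim is immediate. On $Z_{ij}$ with $i<j$, we have $h_{ij}=\sigma\in[\sigma-w_j,w_i]$, so $p_i=\sigma$. On $Z_{ji}$ with $j<i$, the first conclusion gives $h_{ji}=0\in[\sigma-w_i,w_j]$, so $p_j=0$ and $p_i=\sigma$. This proves (\ref{eq:ball}).

\smallskip
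\textit{Step 3: Attaching the three segments.} Put $q_i=(a_i-d_i)^+$ and
\[
g=(p_1,p_2,p_3,\ q_1,q_2,q_3,\ -q_1,-q_2,-q_3).
\]
The nine coordinates of $g$ sum to $\sigma$ at every point. Write $\|y\|=\frac12\sum_m|y_m|$. We claim that for every edge $uv$
\begin{equation}
\sum_{m=1}^9\big(g_m(v)-g_m(u)\big)^+=\|g(v)-g(u)\|\le\ell(uv). \label{eq:lip}
\end{equation}
The equality holds because the coordinate sum is constant. For the inequality, cut the edge into finitely many closed segments on which none of the piecewise linear functions $w_i$ and $d_i-a_i$ changes sign. It is enough to treat one segment.

Suppose $d_i\le a_i$ on the segment for some $i$. By (\ref{eq:ball}), $p$ is constant and $q_j=q_k=0$ there. The change in $g$ then has norm equal to the absolute change in $q_i$, which is at most the length of the segment.

Otherwise $q_1=q_2=q_3=0$ on the segment. The segment lies in one of the seven regions, so each $p_m$ is $1$-Lipschitz on it, a median of $1$-Lipschitz functions being $1$-Lipschitz. A vector $y\in\mathbb R^3$ with sum zero has $\|y\|=\max_m|y_m|$. So the change in $g$ again has norm at most the length of the segment. This proves (\ref{eq:lip}).

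\smallskip
\textit{Step 4: Adding the cut inequalities.} Let $x$ satisfy (\ref{eq:cut}). Apply (\ref{eq:cut}) to $X=\{v\in V:g_m(v)>\theta\}$, integrate over $\theta\in\mathbb R$, and sum over $m$. By (\ref{eq:lip}), the left side becomes
\[
\sum_{(u,v)}x(u,v)\sum_m\big(g_m(v)-g_m(u)\big)^+\ \le\ \ell\cdot c .
\]
On the right side, the coefficient of $r_{s,S}$ is
\[
\sum_m\Big(\max_{v\in S}g_m(v)-g_m(s)\Big)=\sum_m\max_{v\in S}g_m(v)-\sigma .
\]
By (\ref{eq:ball}), $g(t_i)=(\sigma e_i,\,a_ie_i,\,-a_ie_i)$. The coefficient is therefore $\sigma+a_i+a_j$ when $S=\{t_i,t_j\}$, and $2\sigma+a_1+a_2+a_3$ when $S=A$. By (\ref{eq:sizes}) these are $D_{ij}$ and $\beta$, and (\ref{eq:goal}) follows. $\blacksquare$
\smallskip

Condition (c) is a linear program with $O(|E|)$ variables and constraints. For rational data, membership in $\mathcal C$ can thus be decided in polynomial time.

Let $\mathfrak G_3$ be the supremum of the ratio of coding capacity to fractional routing capacity, over all undirected networks with a single multicast session on three terminals. It is known that $12/11\le\mathfrak G_3\le4/3$. The lower bound follows from \cite{Vicari,AC}, and the upper bound is from \cite{AY}.

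\head{Corollary 1}: \textit{In an undirected network with three terminals, let $r\in\mathcal C$. Fractional routing achieves all six unicast rates of $r$ together with a fraction $1/\mathfrak G_3\ge3/4$ of each multicast rate. In particular, the largest coding gain over all traffic among three terminals is the same as for a single multicast.}

\head{Proof}: Use the decomposition in (c). The capacities $c_0$ have multicast capacity at least $M$, so they hold a fractional packing of trees through $A$ of weight $M/\mathfrak G_3$. Each tree can serve any of the three sources. The unicast messages are routed in the $c_{ij}$. $\blacksquare$
\smallskip

Theorem 1 is false for directed networks. Take the unit arcs $t_1u$, $t_2u$, $uv$, $vt_2$, $vt_3$, with a message $\ma$ from $t_1$ to $t_2$ and a message $\mb$ from $t_2$ to $t_3$, both of rate 1. No set has demand above 1, so (\ref{eq:cut}) holds. But decoding requires $\mb\preceq Y_{uv}$ and $\ma\preceq(\mb,Y_{uv})$, so the arc $uv$ would have to carry rate 2.

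\subsection{Networks with Any Number of Terminals}

We now allow an arbitrary set of terminals and find all the patterns for which cuts determine the capacity region.

\head{Theorem 3}: \textit{A traffic pattern $\mathcal H$ with terminal set $A$, in which every member of every group may be a source, is tight if and only if one of the following holds.}
\begin{enumerate}
\item[(i)] \textit{$|A|\le3$.}
\item[(ii)] \textit{$\mathcal H=\{A\}$, or $\mathcal H=\{A,\,A-v\}$ for some $v\in A$.}
\item[(iii)] \textit{Every group is a pair, and the graph $(A,\mathcal H)$ is $K_4$, $C_5$, or a union of two stars.}
\end{enumerate}

\head{Proof}: For pairs we rely on a classical result. A union of two stars is a graph whose edges can be covered by at most two vertices.

\head{Theorem 4} (Papernov \cite{Papernov}; see \cite[Ch.~72]{Schrijver}): \textit{Let $H$ be a simple graph without isolated vertices. If $H$ is $K_4$, $C_5$ or a union of two stars, then demands on the edges of $H$ can be fractionally routed in an undirected network whenever every cut has capacity at least the total demand it separates. Every other $H$ contains three disjoint edges, or a triangle and an edge disjoint from it.}
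\smallskip

\textit{Sufficiency.} A single group is tight by Theorem 2, and the rest of case (i) follows from Theorem 1 by setting unused rates to zero. The pattern $\{A,A-v\}$ is treated in the Appendix. In case (iii), adding (\ref{eq:cut}) for $X$ and $V-X$ gives the cut condition of Theorem 4, so every $r\in\mathcal O$ can be routed.

\smallskip
\textit{Necessity.} Each of the five examples in Section III-C is a network $G$ with two or more sessions and a vector $r\in\mathcal O\setminus\mathcal C$. Suppose that some map $\varphi:A\to V(G)$, not necessarily injective, sends groups of $\mathcal H$ onto all the groups of an example. We first show that $\mathcal H$ is then not tight.

Attach every $t\in A$ to $\varphi(t)$ as a new leaf, by an edge whose capacity is twice the sum of the rates. For each session of the example, give its rate to one session of $\mathcal H$ that $\varphi$ maps to it. Give the other sessions rate zero. Extend the orientation of the example by dividing each new edge equally between its directions. A set that separates a new leaf from its neighbor satisfies (\ref{eq:cut}) through that edge alone. Any other set $X$ has the same $\rho$ and $\mu$ as $X\cap V(G)$. So the rates lie in the cut-set region of the enlarged network. They are not achievable, because each node of $G$ could simulate its leaves and so obtain a code for the example.

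Now let $\mathcal H$ satisfy none of (i)--(iii). We find a suitable $\varphi$, leaving it arbitrary on terminals that are not mentioned. If every group is a pair, Theorem 4 leads to Example 4 or Example 5. Otherwise let $S$ be a largest group, so that $|S|\ge3$.

Suppose first that some group $T$ has $|S\setminus T|\ge2$.
\begin{itemize}
\item If $|S\cap T|\ge2$, map $S\cap T$ onto $\{v_1,v_3\}$, $S\setminus T$ onto $\{v_2,v_4\}$, and $T\setminus S$ to $v_1$. This gives Example 1.
\item If $|S\cap T|=1$, map $S\cap T$ to $v_1$, $S\setminus T$ onto $\{v_2,v_4\}$, and $T\setminus S$ to $v_3$. This gives Example 2.
\item If $S\cap T=\emptyset$, map $S$ onto $\{v_1,v_2,v_4\}$ and $T$ onto $\{v_1,v_3\}$. This also gives Example 2.
\end{itemize}

In the remaining case, every other group has the form $S-u$ or $S-u+u'$ with $u\in S$ and $u'\notin S$. We claim that two groups share at least two terminals while each has exactly one terminal of its own. If the second form occurs, take that group and $S$. If it does not, then $A=S$. Since (i) and (ii) fail, $|S|\ge4$ and there are two groups of the first form, which prove the claim. Map the shared terminals onto $\{u_1,u_3\}$, and the other two to $v_1$ and $v_3$. This gives Example 3. $\blacksquare$

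\head{Corollary 2}: \textit{Neither conclusion of Theorem 1 extends to four terminals. There is an undirected network with four terminals in which the cut-set bound is not exact, and in which some achievable rates cannot be achieved by dividing the capacities among the sessions.}

\head{Proof}: Example 3 has two rate vectors in $\mathcal O$ that differ only in their sources. The first is achievable and the second is not. If the first could be achieved by dividing the capacities, then Lemma 2 and Theorem 2, applied to each session within its own share, would achieve the second. $\blacksquare$

\subsection{Examples}

All edges below have capacity 1, and all messages have rate 1 unless stated otherwise. In each example we first check that $r\in\mathcal O$. We then assume $r\in\mathcal C$, let $x$ be the orientation of the codes, and obtain a contradiction from Lemma 1. We say that $X$ must \textit{emit} at rate $\mu(V-X)$.

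\smallskip
\textit{Example 1}: On the cycle $v_1v_2v_3v_4$, node $v_1$ sends $\ma$ to all other nodes and $\mb$ to $v_3$. The orientation formed by the directed paths $v_1v_2v_3$ and $v_1v_4v_3$ satisfies (\ref{eq:cut}).

For the codes, $\rho(v_2)\ge1$, $\rho(v_4)\ge1$ and $\rho(v_3)\ge2$. There are only four edges, so all three are equalities. Hence $Y_{v_2}\preceq\ma$ and $Y_{v_4}\preceq\ma$. Node $v_3$ hears only from $v_2$ and $v_4$, so $\mb\preceq Y_{v_3}\preceq\ma$. This contradicts independence.

\smallskip
\textit{Example 2}: On the same cycle, $v_2$ sends $\ma$ to $v_1$ and $v_4$, and $v_3$ sends $\mb$ to $v_1$. Orient the cycle along the paths $v_2v_1$ and $v_2v_3v_4v_1$. Every sink is reachable from its source. The only sets of demand 2 are $\{v_1\}$ and $\{v_1,v_4\}$, and two arcs enter each. So (\ref{eq:cut}) holds.

For the codes, $\rho(v_1)\ge2$ forces $x(v_1,v_4)=0$. Thus $\rho(v_4)=1$ and $Y_{v_4}\preceq\ma$. Next, $\rho(\{v_3,v_4\})\ge1$ forces $x(v_2,v_3)=1$, so $x(v_3,v_2)=0$. For $X=\{v_1,v_2\}$ we obtain $Y_X\preceq\ma$, and then $\mb\preceq(\ma,Y_X)\preceq\ma$, a contradiction.

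\smallskip
\textit{Example 3}: Take the paths $u_1u_2u_3$ and $v_1v_2v_3$ and the three edges $u_iv_i$. The group of $\ma$ is $\{u_1,u_3,v_1\}$ and the group of $\mb$ is $\{u_1,u_3,v_3\}$. If $\ma$ starts at $u_1$ and $\mb$ at $u_3$, the butterfly code works. Send $\ma$ along $u_1v_1v_2$ and $\mb$ along $u_3v_3v_2$. Then send $\ma\oplus\mb$ from $v_2$ to $u_2$, and from there to $u_1$ and $u_3$.

Now let $\ma$ start at $u_3$ and $\mb$ at $u_1$. These rates lie in $\mathcal O$ by Lemmas 1 and 2. Suppose they are achievable. Each of $\{u_1\}$ and $\{u_1,v_1\}$ has two boundary edges and must both receive and emit at rate 1. Hence
\[
x(u_2,u_1)+x(v_1,u_1)=1=x(u_2,u_1)+x(v_2,v_1).
\]
It follows that $\rho(v_1)=x(u_1,v_1)+x(v_1,u_1)\le1$, so $Y_{v_1}\preceq\ma$. Lemma 1 for the set $V-u_1$ now gives
\[
\mb\preceq(\ma,Y_{u_1v_1},Y_{u_1u_2})\preceq(\ma,Y_{u_1u_2}).
\]
Therefore $x(u_1,u_2)=1$. This forces in turn $x(u_2,u_1)=0$, $x(v_1,u_1)=1$ and $x(u_1,v_1)=0$. By symmetry $x(u_3,v_3)=0$. The set $\{v_1,v_2,v_3\}$ then has $\rho\le1$ and $\mu=2$, a contradiction.

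\smallskip
The last two examples are the standard networks in which the cut condition does not guarantee a multicommodity flow. The failure of coding in Example 4 is due to \cite{HKL,JVY,KS}, and \cite{KS} also treats a three commodity example. We include short proofs. Both use the following observation about unicast sessions. Suppose that every cut has capacity at least the rate it separates. Suppose also that an orientation uses all the capacity and gives each node a net inflow equal to its net demand. Then
\begin{align*}
\rho(X)+\rho(V-X)&\ge\mu(X)+\mu(V-X),\\
\rho(X)-\rho(V-X)&=\mu(X)-\mu(V-X),
\end{align*}
and (\ref{eq:cut}) follows by addition.

\smallskip
\textit{Example 4}: Take $K_{2,3}$ with sides $\{u,v\}$ and $\{y_1,y_2,y_3\}$. There is a message from $u$ to $v$, and one from $y_i$ to $y_j$ for each $i<j$. A cut between $u$ and $v$ has three edges and separates at most three sessions. Any other cut has at least two edges and separates at most two. The directed paths $y_1uy_3$, $y_1vy_3$ and $uy_2v$ give the required net inflows, so $r\in\mathcal O$.

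Each $y_i$ has two edges and is an end of two sessions, so the codes have $\rho(y_i)=\mu(y_i)$. Let $W$ collect the three messages among the $y_i$. Then $Y_{y_i}\preceq W$ for each $i$, and hence $Y_v\preceq W$. So $v$ cannot decode the message of $u$.

\smallskip
\textit{Example 5}: Take the cycle $y_1y_2y_3y_4$, a node $u$ adjacent to $y_1,y_3$, and a node $v$ adjacent to $y_2,y_4$. Send $\ma$ from $y_1$ to $y_3$, $\mb$ from $y_2$ to $y_4$, and a message $\mw$ of rate 2 from $u$ to $v$. Every cut has at least two edges. This suffices unless the cut separates $u$ from $v$ and also splits the cycle. Such a cut contains at least two cycle edges. It also contains an edge at $u$ if it separates $y_1$ from $y_3$, and an edge at $v$ if it separates $y_2$ from $y_4$. So every cut is large enough. The directed path $uy_1y_2y_3y_4v$ and the arcs $uy_3$, $y_1y_4$, $y_2v$ give the required net inflows, so $r\in\mathcal O$.

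For the codes, the set $\{u,y_1\}$ has three boundary edges and must emit at rate 3, so it has $\rho=\mu=0$. The set $\{u,y_3\}$ has three boundary edges and must emit at rate 2, so it has $\rho=\mu=1$. Hence every string $Y$ sent by $y_1$ or $y_3$ satisfies $Y\preceq(\mw,\ma)$. Node $v$ must receive at rate 2, so it sends only $o(n)$ bits. These three nodes are all the neighbors of $y_4$. Thus $\mb\preceq Y_{y_4}\preceq(\mw,\ma)$, a contradiction.

\appendix

We prove that the pattern $\{A,K\}$, where $K=A-v$, is tight. When both messages have the same source in $K$, this is a case of the two-level multicast of \cite{KM}. In general the source of the message for $A$ does not know the other message. We arrange for it to learn that message early enough to cancel it at $v$.

\head{Proof}: Let $r\in\mathcal O$, $M=r_A$ and $R=r_K$. The vector $r$ is a convex combination of vectors with the same totals and only one source in each group. These lie in $\mathcal O$ by Lemma 2, and error-free codes can be time shared. So we may assume that there is one message $\ma$ from $s\in A$ to $A$, and one message $\mb$ from $s'\in K$ to $K$. If $s=v$, Theorem 2 applies with the sink set $K$. Assume therefore that $s\in K$.

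\smallskip
\textit{The orientation.} By Lemma 2 there is an orientation that would satisfy (\ref{eq:cut}) if $\ma$ started at $v$. Lower the rates and the arc capacities slightly to rational values, preserving (\ref{eq:cut}), and rescale time. We may then assume that $M$ and $R$ are integers and that the orientation is a directed multigraph of unit arcs. Every $X$ meeting $K$ is entered by at least $M[v\notin X]+R[s'\notin X]$ arcs.

By Menger's theorem there are $M+R$ arc disjoint paths ending at $s$, of which $M$ start at $v$ and $R$ start at $s'$. The latter have no arcs if $s'=s$. Call the paths from $s'$ the family $\mathcal Q$. Reverse the other $M$ paths, and call the resulting paths from $s$ to $v$ the family $\mathcal P$. The reversal adds $M([v\in X]-[s\in X])$ to $\rho(X)$. So in the new multigraph every $X$ meeting $K$ has
\begin{equation}
\rho(X)\ge M[s\notin X]+R[s'\notin X]. \label{eq:new}
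\end{equation}
Add $M$ \textit{input arcs} into $s$ and $R$ input arcs into $s'$. These have no tails and use no capacity. Prefix a different input arc to each path of $\mathcal P\cup\mathcal Q$. By (\ref{eq:new}) and Menger's theorem, every $k\in K$ also has a family $\mathcal T_k$ of $M+R$ arc disjoint paths that start with the input arcs and end at $k$.

\smallskip
\textit{The code.} In round $\tau=0,1,\dots$, each arc $e$ carries a symbol $y_e(\tau)$ of a large finite field $\mathbb F$ of characteristic 2. The input arcs of $\mathcal Q$ carry a fresh block $\mb(\tau)\in\mathbb F^R$. The input arcs of $\mathcal P$ carry a vector $\alpha(\tau)\in\mathbb F^M$ chosen by $s$. Every other arc carries
\[
y_e(\tau)=\sum_f\big(\varepsilon_{fe}\,y_f(\tau)+\xi_{fe}\,y_f(\tau-1)\big).
\]
The sum is over the arcs $f$ entering the tail of $e$, and $y_f(-1)=0$. Here $\varepsilon_{fe}=1$ if $e$ immediately follows $f$ on a path of $\mathcal P\cup\mathcal Q$, and $\varepsilon_{fe}=0$ otherwise. The constants $\xi_{fe}\in\mathbb F$ are chosen below. As the paths are arc disjoint, a round can be carried out by following each path in order.

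In round $\tau$, the last arcs of $\mathcal Q$ carry $\mb(\tau)$ plus a fixed linear function of the inputs of earlier rounds. By induction, $s$ knows all inputs up to round $\tau$ when that round ends. Likewise, the last arcs of $\mathcal P$ carry $\alpha(\tau)$ plus a fixed linear function of the inputs of earlier rounds. Node $s$ knows this second term before round $\tau$ begins. It chooses $\alpha(\tau)$ so that the sum is the fresh block $\ma(\tau)\in\mathbb F^M$. Thus $v$ receives $\ma$.

\smallskip
\textit{Decoding in $K$.} We use the determinant argument of \cite{KM}. Write the sequences as power series in a variable $Z$. Let $F$ be the matrix indexed by the arcs, with $F_{fe}=\varepsilon_{fe}+\xi_{fe}Z$ when $f$ enters the tail of $e$, and zeros elsewhere. The matrix $(\varepsilon_{fe})$ is nilpotent, so $I-F$ is invertible over $\mathbb F[[Z]]$. The transfer matrix $T_k$ from the input arcs to the last arcs of $\mathcal T_k$ is a square submatrix of $(I-F)^{-1}$.

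By Jacobi's identity, $\Phi_k=\det(I-F)\det T_k$ is, up to sign, a minor of $I-F$. It is therefore a polynomial in the entries $F_{fe}$. This polynomial is nonzero. Indeed, set $F_{fe}=1$ for consecutive arcs of $\mathcal T_k$ and $F_{fe}=0$ elsewhere; then $F$ is nilpotent and $T_k$ is a permutation matrix. At $Z=1$, the substitution $F=\varepsilon+\xi Z$ merely shifts the variables. Hence, for $\mathbb F$ large enough, one choice of $\xi$ makes all the $\Phi_k$ nonzero at $Z=1$, and so nonzero in $\mathbb F[Z]$.

For this choice there is an integer $L$ such that every $Z^LT_k^{-1}$ has power series entries. Each $k\in K$ therefore recovers $\alpha(\tau)$ and $\mb(\tau)$ by round $\tau+L$. It also obtains $\ma(\tau)$, which is a fixed linear function of the inputs up to round $\tau$. So $N+L$ rounds deliver $N$ blocks of both messages without error, and the rates tend to $M$ and $R$ as $N\to\infty$. $\blacksquare$

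\end{document}
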